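# Minimum entropy productions for correlating binary subsystems through few-body interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two binary subsystems that control their own transition rates, the solution of Fujimoto and Ito creates a weak correlation $\delta$ in time $\tau$ with entropy production of order $\delta^2/\tau$. We show that this law fails when the subsystems to be correlated do not share a single interaction. We consider a fixed number of initially independent, unbiased binary subsystems with fixed update rates, and small $\delta$. When the interactions enter the rates additively, a *product* of partial entropy productions along a connected cluster is at least of order $\delta^2$, unless the total is at least of order $1/\ln(1/\delta)$. This holds for any duration and any driving strength. For durations bounded away from zero, matching protocols show that the minimum total entropy production is of order $\delta^{2/d}$ for two subsystems $d\ge2$ links apart. We also determine the exponent for an $n$-body correlation under $k$-body interactions, given a spare subsystem. For kinetic Ising rates with all-to-all pair couplings and $n\ge3$, the minimum is asymptotically $\kappa\delta$, with a variational formula for $\kappa$.

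## I. Introduction

A state transition performed in finite time produces entropy [1], and the minimum of this cost is described by optimal transport theory [2–4]. In a composite system the cost is divided into partial entropy productions [5], whose minimizations can conflict.

Fujimoto and Ito [6] formulated this conflict as a game between two binary subsystems with fixed Onsager coefficients. They showed that the cost of changing the correlation can be shifted from one subsystem to the other, and that large equal penalties lead to the minimum total entropy production. They left open the form of the trade-off among several subsystems. Kamijima, Funo, and Sagawa [7] later obtained Pareto fronts far from equilibrium, with rates that may depend on the entire state. Tasnim and Wolpert [8] derived speed limits for multipartite processes. For a transition of size $\delta$ at fixed activity rates, these bounds are of order $\delta^2/\tau$.

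In a signaling network, however, each subsystem responds to only a few others. Such restrictions are known to cause dissipation [9–11]. The bounds of Refs. [9,10] rely on groups of subsystems that evolve autonomously. The relative-entropy bound of Ref. [11] vanishes when the process starts from an accessible equilibrium state. Gopalakrishnan [12] studied the different problem of maintaining a steady state by local dynamics. These results do not determine the cost of creating a correlation from equilibrium in a connected network.

In this study, we find the order of this cost for weak correlations between distant pairs and among many subsystems. The trade-off is multiplicative, and the minimum total entropy production is a nonquadratic power of $\delta$ that survives the limit $\tau\to\infty$. Our lower bounds therefore exceed the above speed limits by an unbounded factor. We also show that the game acquires a Nash equilibrium that ignores the task, however large the penalties are.

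## II. Setup

### A. Markov jump process in multipartite model

We consider $N$ subsystems with states $s_i=\pm1$. Subsystem $i$ flips at the Glauber rate [13]

$$W_i=\frac{\gamma_i}{2}\,[1-s_iu_i(s,t)],$$

where the bias $u_i\in(-1,1)$ is independent of $s_i$ and piecewise continuous in $t$. The update rates $\gamma_i$ are fixed, which plays the role of the fixed Onsager coefficients of Ref. [6]. We choose the unit of time so that $\min_i\gamma_i=1$.

Let $\rho=2^Np$ be the density relative to the uniform distribution, $\mathbb E$ the uniform average, and $E_i$ the average over $s_i$ alone. For a set $B$ of subsystems we write

$$\chi_B=\prod_{i\in B}s_i,\qquad \hat f(B)=\mathbb E[f\chi_B],\qquad \gamma_B=\sum_{i\in B}\gamma_i .$$

If $v_i$ is the conditional mean of $s_i$ given the other states, the master equation reads

$$\partial_t\rho=\sum_i\gamma_i[(1+s_iu_i)E_i\rho-\rho]=\sum_i\gamma_is_i(u_i-v_i)E_i\rho. \tag{1}$$

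Summing flow times force over the flips of $i$ gives the partial entropy production $\Sigma_i=\int_0^\tau\dot\Sigma_i\,dt$, where

$$\dot\Sigma_i=\gamma_i\mathbb E[\rho(u_i-v_i)(\operatorname{artanh}u_i-\operatorname{artanh}v_i)]\ge\gamma_i\mathbb E[\rho(u_i-v_i)^2]. \tag{2}$$

We put $\Sigma_B=\sum_{i\in B}\Sigma_i$ and $\Sigma_{\rm tot}=\sum_i\Sigma_i$. The Cauchy–Schwarz inequality gives a speed limit of the type in Ref. [8],

$$\Big|\frac{d}{dt}\hat\rho(B)\Big|\le\sum_{i\in B}\sqrt{\gamma_i\dot\Sigma_i}. \tag{3}$$

We study two restrictions on the biases. Neither requires reciprocal or weak couplings.

*Additive control.* A family $\mathcal A$ of nonempty sets lists the available interactions. It contains all singletons and the edges of some connected graph on the $N$ subsystems. The biases satisfy

$$s_iu_i=\sum_{A\in\mathcal A,\ A\ni i}K_{iA}(t)\chi_A. \tag{4}$$

For example, Eq. (4) holds with singletons and pairs if a subsystem reads one randomly chosen neighbor at each update.

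*Ising control.* The biases are $u_i=\tanh H_i$, where $H_i$ is any time-dependent affine function of the other states.

### B. Game-theoretical formulation

The initial and target densities are

$$\rho_0=1,\qquad \rho^{\rm f}=1+\delta\chi_S,\qquad |S|\ge2,\quad\delta>0 .$$

The task is thus to create one correlation and leave all other moments at zero. Following Ref. [6], player $i$ chooses its rates to minimize $\Sigma_i+\lambda_iD$, where $\lambda_i>0$ and

$$D=\tfrac12\,\mathbb E[(\rho_\tau-\rho^{\rm f})^2/\rho^{\rm f}].$$

The *idle* protocol $u\equiv0$ has $D=D_0:=\delta^2/[2(1-\delta^2)]$. We call a protocol *successful* if $D\le\delta^2/8$ and *exact* if $D=0$. The infimum of $\Sigma_{\rm tot}$ over exact protocols is denoted by $\Sigma_{\rm tot}^{\min}$.

For $N=2$, the solution of Ref. [6] at large penalties becomes, to leading order in $\delta$,

$$\sqrt{\gamma_1\tau\Sigma_1}+\sqrt{\gamma_2\tau\Sigma_2}=\delta. \tag{5}$$

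The cost is of order $\delta^2/\tau$ whenever $S\in\mathcal A$. Indeed, let all members of $S$ use $K_{iS}=\delta t/\tau$, and let one member $i$ add $\delta/(\gamma_i\tau)$. Then $\rho_t=1+(\delta t/\tau)\chi_S$, and only that member dissipates. Our subject is the case $S\notin\mathcal A$.

## III. Overview of main results

Positive constants $c,C$ may change from line to line. They depend on $N$, $\mathcal A$, and the $\gamma_i$, and on a minimal duration $\tau_0$ when one is specified. They never depend on $\delta$, $\tau$, or the protocol. We write $\bar\tau=\min\{1,\tau\}$.

A *cluster for $B$* is a list $A_1,\dots,A_m\in\mathcal A$, with repetitions allowed, such that $\chi_{A_1}\cdots\chi_{A_m}=\chi_B$ and the list cannot be split into two nonempty groups with disjoint unions. Every nonempty $B$ has a cluster: take each edge of the connected graph twice, together with the singletons of $B$. Let $m(B)$ be the least length of a cluster for $B$.

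**Theorem 1 (lower bound).** *Consider additive control with $S\notin\mathcal A$, $\delta\le c$, and any $\tau>0$. For every successful protocol with $\bar\tau\Sigma_{\rm tot}\ln(1/\delta)\le c$, there is a cluster for $S$ such that*

$$\prod_{l=1}^m(\bar\tau\,\Sigma_{A_l})\ge c\,\delta^2. \tag{6}$$

*Every successful protocol, without the condition on $\Sigma_{\rm tot}$, satisfies*

$$\Sigma_{\rm tot}\ge c\,\delta^{2/m(S)}\max\{1,1/\tau\}. \tag{7}$$

For the converse, suppose that each $A_l$ with $l\ge2$ meets the union of the earlier sets in exactly one subsystem $j_l$. We call $A_l$ *branching* if $j_l$ belongs to an even number of earlier sets. The sets $A_1$ and $A_2$ are not branching. The cluster is a *tree cluster* if, in addition, every singleton $A_l$ with $l\ge2$ is branching.

We choose a payer $i_l\in A_l$ for each set, subject only to $i_2=j_2$. We put $P_l=A_l$ for branching sets and $P_l=\{i_l\}$ otherwise.

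**Theorem 2 (protocols).** *Consider additive control, a tree cluster for $S$ of length $m\ge2$, and $\tau\ge\tau_0>0$. If $\delta=\epsilon_1\cdots\epsilon_m$ with $0<\epsilon_l\le c$, there is an exact protocol with*

$$\Sigma_i\le C\Big(\sum_{l:\,i\in P_l}\epsilon_l^2+\max_l\epsilon_l^4\Big)\qquad\text{for all }i. \tag{8}$$

Taking equal $\epsilon_l$, we conclude that if $S\notin\mathcal A$ and some shortest cluster for $S$ is a tree cluster, then

$$c\,\delta^{2/m(S)}\le\Sigma_{\rm tot}^{\min}\le C\,\delta^{2/m(S)}\qquad(\tau\ge\tau_0,\ \delta\le c). \tag{9}$$

For Ising control we also obtain the prefactor. Fix $i\in S$ and define

$$\kappa=\inf_H\frac{\mathbb E[H\tanh H]}{|\mathbb E[\chi_{S\setminus i}\tanh H]|}, \tag{10}$$

where $H$ ranges over affine functions of the states other than $s_i$ for which the denominator is nonzero. This number depends only on $N$ and $|S|$.

**Theorem 3 (Ising control).** *Let $|S|\ge3$. Then $1\le\kappa<\infty$, and the following hold as $\delta\to0$, uniformly in $\tau\ge\tau_0$.*

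*(a) Exact protocols with $\Sigma_{\rm tot}=O(\delta)$ satisfy $\sum_{i\in S}\Sigma_i\ge(\kappa-o(1))\delta$.*

*(b) For each probability vector $\pi$ supported on $S$, there are exact protocols with $\Sigma_i=(\kappa\pi_i+o(1))\delta$ for all $i$.*

*In particular, $\Sigma_{\rm tot}^{\min}=(\kappa+o(1))\delta$.*

The limiting Pareto front under Ising control is thus a simplex, independent of the duration and the update rates.

## IV. Physical importance and examples

### A. Example: signal cascade

Consider a chain $0,1,\dots,d$ with $d\ge2$, additive nearest-neighbor control, and $S=\{0,d\}$.

The origin of the cost is visible for $d=2$ and $\gamma_i=1$. Take a small smooth function $y(t)$ that vanishes at $0$ and $\tau$, and put $u_1=0$ and $u_0=u_2=(\dot y+2y)s_1$. Equation (1) gives $\hat\rho(\{0,1\})=\hat\rho(\{1,2\})=y$, and the protocol is exact with

$$\delta=2\int_0^\tau e^{-2(\tau-t)}y(t)^2\,dt .$$

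Neighboring correlations of size $\sqrt\delta$ are built up and then removed. The removal must occur before the desired correlation relaxes, so the cost is of order $y^2\sim\delta$ even for large $\tau$.

For general $d$, every cluster for $S$ contains every link. Under the hypotheses of Eq. (6), all factors there are at most one, and hence

$$(\Sigma_0+\Sigma_1)(\Sigma_1+\Sigma_2)\cdots(\Sigma_{d-1}+\Sigma_d)\ge c\,\delta^2. \tag{11}$$

The two ends of a link can substitute for each other, as in Eq. (5), but every link must dissipate.

Equation (11) is sharp in the following sense. Let $d\ge3$ and $\tau\ge\tau_0$, and let positive budgets $\sigma_i$ satisfy

$$\max_i\sigma_i^2\le\min_i\sigma_i,\qquad\prod_{l=1}^d(\sigma_{l-1}+\sigma_l)\ge C\delta^2 .$$

Then some exact protocol has $\Sigma_i\le\sigma_i$ for all $i$.

To see this, let the endpoint with the larger budget pay for each link. Take $A_2=\{1,2\}$, let $A_1$ be the other link at its payer, and add the remaining links outward. No set is branching. Put $\epsilon_l=\mu\sqrt{\sigma_{i_l}}$ with $\prod_l\epsilon_l=\delta$. The first condition implies $\sigma_i\le1$, and the second gives $\mu^{2d}\le2^d/C$. For large $C$, Eq. (8) yields $\Sigma_i\le\sigma_i$.

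On any connected graph of pair interactions, a cluster for two subsystems must contain a path between them, and a shortest path is a tree cluster. Thus Eq. (9) holds with $m(S)$ equal to their distance, whenever this is at least two.

### B. Example: many-body correlation

Let $\mathcal A$ consist of all nonempty sets of size at most $k$, and let $|S|=n>k\ge2$. Define

$$m_*=\begin{cases}(n-1)/(k-1)&\text{if this is an odd integer},\\ \lceil n/(k-1)\rceil&\text{otherwise}.\end{cases}$$

Assume $N>n$ if $m_*$ is even. Then Eq. (9) holds with $m(S)=m_*$.

Indeed, a cluster of length $m$ can be ordered so that each set after the first meets an earlier one. This gives $\sum_l|A_l|\ge n+m-1$. The sum has the parity of $n$ and is at most $mk$. Therefore $n\le m(k-1)+1$ for odd $m$ and $n\le m(k-1)$ for even $m$, and $m_*$ is the least solution.

To attain $m_*$, let all sets share one center, chosen inside $S$ for odd $m_*$ and outside $S$ for even $m_*$. Distribute the other members of $S$ among the sets, $k-1$ at a time. By minimality of $m_*$, only the last set can be a singleton, and only for odd $m_*$. It is then branching, so this is a tree cluster.

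For pair interactions, three-body and four-body correlations both cost order $\delta^{2/3}$, and five-body and six-body correlations cost order $\delta^{2/5}$. Ising control is cheaper because strong, brief fields exploit the nonlinearity of $\tanh$. For $n=3$, the choice $H=\frac34(1+s_1+s_2)$ with $S\setminus i=\{1,2\}$ gives $\kappa<4$.

### C. Consequences for the Nash equilibrium

Under additive control with $S\notin\mathcal A$, the idle protocol is a Nash equilibrium for all penalties. If only player $i$ deviates, Eq. (1) keeps $\rho$ in the form $1+\sum_{A\in\mathcal A,\,A\ni i}b_A(t)\chi_A$, so that $\hat\rho_\tau(S)=0$. The Cauchy–Schwarz inequality then gives

$$\delta^2=\big(\mathbb E[(\rho_\tau-\rho^{\rm f})(\chi_S-\delta)]\big)^2\le2D(1-\delta^2).$$

Thus $D\ge D_0$, and the deviation is not profitable.

When Eq. (9) applies, it locates the penalty at which cooperation becomes worthwhile. If $\sum_i\lambda_i\le c\,\delta^{2/m(S)-2}$, every successful protocol has a larger sum of costs than the idle one. If every $\lambda_i\ge C\delta^{2/m(S)-2}$, an exact protocol is better for every player, yet the idle equilibrium persists. Large equal penalties therefore no longer ensure that the task is performed.

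## V. Origin of the minimum entropy productions

The lower bounds use the effective interactions contained in the distribution itself. Define

$$\theta_B=\widehat{\ln\rho}(B),\qquad\Theta_i=\sum_{B\ni i}\theta_B\chi_B,\qquad F_i=s_i(u_i-v_i).$$

Since $s_iv_i=\tanh\Theta_i$ and $\rho=(1+s_iv_i)E_i\rho$, Eq. (1) becomes

$$\partial_t\ln\rho=\sum_i\frac{\gamma_iF_i}{1+\tanh\Theta_i},\qquad F_i=s_iu_i-\tanh\Theta_i. \tag{12}$$

Each nonlinear term combines only modes that share a subsystem, which is why connected clusters appear.

The controllable modes are small at the final time and cannot change quickly without dissipation. The other modes are damped. In Appendix A we estimate the former backward in time and the latter forward in time, using a weighted norm in the spirit of cluster expansions [14].

The protocols of Appendix B come from nested commutators, as in the ball–box theorem of sub-Riemannian geometry [15]. Relaxation cannot be reversed, so we cancel unwanted terms by symmetry, an idea taken from Sussmann's theory of local controllability [16]. Appendix C treats Ising control.

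## VI. Conclusion and discussion

For the tasks studied here, the $\delta^2/\tau$ law of Ref. [6] extends to additive control exactly when $S$ is itself an available interaction. Otherwise the cost is parametrically larger and has no vanishing quasistatic limit. For a cascade of at least three links and budgets that are not too unequal, Eq. (11) gives the many-body trade-off up to a constant.

The results concern fixed $N$, fixed update rates, and a uniform initial distribution. We have not controlled how the constants grow with $N$, and we do not claim that Eq. (7) is sharp when no shortest cluster is a tree cluster. The classification of the remaining Nash equilibria is also open.

## Appendix A: Lower bound for additive control

We prove Theorem 1. All sets $B$ below are nonempty.

**Final time window.** Put $\ell=2|\mathcal A|$, $\beta=1/(2\ell)$, and

$$t_0=\max\{0,\tau-\beta^{-1}\ln(1/\delta)\},\qquad I=[t_0,\tau],\qquad\zeta=\delta+\sqrt{\bar\tau\Sigma_{\rm tot}\ln(1/\delta)}.$$

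By hypothesis, $\zeta$ is as small as we wish. Success implies $\mathbb E[(\rho_\tau-\rho^{\rm f})^2]\le(1+\delta)\delta^2/4$, and hence

$$|\theta_B(\tau)|\le C\delta,\qquad\theta_S(\tau)\ge\delta/3. \tag{A1}$$

Since $|I|\le C\bar\tau\ln(1/\delta)$, integrating Eq. (3) backward from $\tau$ gives

$$|\rho_t-1|\le C\zeta,\qquad|\theta_B(t)|\le C\zeta\qquad(t\in I). \tag{A2}$$

**Equations for the modes.** Let $Q$ delete the modes in $\mathcal A$, and put $\Phi_i=(1-Q)F_i$. By Eq. (4), $F_i=\Phi_i-Q\tanh\Theta_i$. Using $1/(1+\tanh x)=(1+e^{-2x})/2$ in Eq. (12), we obtain

$$\dot\theta_A=\sum_i\gamma_i\hat\Phi_i(A)+\hat R(A)\qquad(A\in\mathcal A), \tag{A3}$$

$$\dot\theta_B=-\gamma_B\theta_B+\hat R(B)\qquad(B\notin\mathcal A), \tag{A4}$$

where

$$R=\sum_i\gamma_i\big[Q(\Theta_i-\tanh\Theta_i)+\tfrac12F_i(e^{-2\Theta_i}-1)\big].$$

**Weights.** Let $x_A=\delta+\sqrt{\bar\tau\Sigma_A}$. For a parameter $M\in[1,1/\delta]$, define

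$$w_t(B)=\max_{\text{clusters for }B}\ \prod_l\min\{1,Mx_{A_l}e^{\beta(\tau-t)}\},\qquad\|f\|_t=\sum_{B\ne\emptyset}\frac{|\hat f(B)|}{w_t(B)}.$$

If a set occurs three or more times in a cluster, two copies can be removed. The maximum is therefore attained at length at most $\ell$. For $t'\le t$ in $I$, we have the following properties.

1. $w_{t'}(B)\le e^{(t-t')/2}w_t(B)$, because $\beta\ell=1/2$.
2. If $w_{t'}(B)<1$, then $w_t(B)\le e^{-\beta(t-t')}w_{t'}(B)$, because every cluster has a factor below one at time $t'$.
3. All weights equal one if $M=1/\delta$, or at time $t_0$ if $t_0>0$.
4. If $f_1,\dots,f_r$ are odd in the same $s_i$, then $\|f_1\cdots f_r\|_t\le\prod_p\|f_p\|_t$.

For property 4, note that clusters for sets $B_1,\dots,B_r$ containing $i$ join into a connected list. Hence $w_t(B)\ge\prod_pw_t(B_p)$ whenever $\chi_B=\prod_p\chi_{B_p}$.

Put $Y=\max_{t\in I}\|\ln\rho_t\|_t$ and $\varphi(t)=\sum_i\|\Phi_i\|_t$. The functions $\Theta_i$ and $F_i$ are odd in $s_i$. If $Y\le1$, power series and property 4 give $\|F_i\|_t\le\varphi+CY$ and

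$$\|R\|_t\le CY(\varphi(t)+Y). \tag{A5}$$

Equations (2) and (A2) give $|\hat\Phi_i(A)|^2\le C\dot\Sigma_i$. Also, $w_t(A)^2\ge\min\{1,M^2\bar\tau\Sigma_i\}$ for $i\in A\in\mathcal A$. Thus $\bar\tau\int_I\varphi^2\le C(\zeta^2+M^{-2})$. Since $\int_Ie^{-2\beta|t-t'|}dt'\le C\bar\tau$, it follows that

$$\int_Ie^{-\beta|t-t'|}\varphi(t')\,dt'\le C(\zeta+M^{-1}). \tag{A6}$$

**Closing the estimate.** Assume $Y\le1$. For $B\notin\mathcal A$, integrate Eq. (A4) forward. Property 1 and $\gamma_B\ge1$ yield

$$\frac{|\theta_B(t)|}{w_t(B)}\le\frac{|\theta_B(t_0)|}{w_{t_0}(B)}+\int_{t_0}^te^{-(t-t')/2}\|R\|_{t'}\,dt'.$$

The first term vanishes if $t_0=0$. Otherwise it is at most $C\zeta$, by property 3 and Eq. (A2).

For $A\in\mathcal A$ with $w_t(A)=1$, we use Eq. (A2) directly. If $w_t(A)<1$, integrate Eq. (A3) backward. Property 2, Eq. (A1), and $w_t(A)\ge M\delta$ yield

$$\frac{|\theta_A(t)|}{w_t(A)}\le\frac CM+C\int_t^\tau e^{-\beta(t'-t)}\big(\varphi(t')+\|R\|_{t'}\big)\,dt'.$$

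Summing over the modes and using Eqs. (A5) and (A6), we find a constant $C_1\ge1$, independent of $M$, such that

$$Y\le1\quad\Longrightarrow\quad Y\le C_1(\zeta+M^{-1}+Y^2). \tag{A7}$$

Set $\eta=1/(4C_1)$ and $M_0=4C_1/\eta$. Take $\zeta$ so small that $C_1\zeta\le\eta/4$, which also gives $M_0\le1/\delta$. Then Eq. (A7) excludes $Y=\eta$ for every $M\in[M_0,1/\delta]$. The quantity $Y$ is continuous in $M$, and $Y\le C\zeta<\eta$ at $M=1/\delta$ for small $\zeta$. Hence $Y<\eta$ at $M=M_0$.

By Eq. (A1), some cluster for $S$ of length $m\le\ell$ therefore satisfies

$$\frac\delta3\le M_0^\ell\prod_{l=1}^mx_{A_l}\le M_0^\ell\Big(\prod_{l=1}^m\sqrt{\bar\tau\Sigma_{A_l}}+\ell\delta\zeta\Big).$$

The last step uses $x_A\le\zeta\le1$ and $m\ge2$, which holds because $S\notin\mathcal A$. For small $\zeta$ the last term is absorbed into the left side, proving Eq. (6).

Equation (6) implies $(\bar\tau\Sigma_{\rm tot})^{m(S)}\ge c\delta^2$. If its hypothesis on $\Sigma_{\rm tot}$ fails, then $\bar\tau\Sigma_{\rm tot}>c/\ln(1/\delta)$. Equation (7) follows in both cases. ∎

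## Appendix B: Construction of exact protocols

We prove Theorem 2. Write $\epsilon=\max_l|\epsilon_l|$.

**A family of protocols.** Take continuous piecewise linear functions $y_l(t)$, independent of the $\epsilon_l$, with $y_l(0)=0$. For each $l$, add $\epsilon_l\dot y_l/\gamma_{i_l}$ to $K_{i_lA_l}$. If $A_l$ is not branching, also add $\epsilon_ly_l$ to $K_{iA_l}$ for every $i\in A_l$. These biases are admissible for small $\epsilon$, and Eq. (1) becomes

$$\dot\rho=\Big[\mathsf L+\sum_l\epsilon_l(y_l\mathsf G_l+\dot y_l\mathsf X_l)\Big]\rho. \tag{B1}$$

Here

$$\mathsf L=\sum_i\gamma_i(E_i-1),\qquad\mathsf X_l=\chi_{A_l}E_{i_l},\qquad\mathsf G_l=\chi_{A_l}\sum_{i\in A_l}\gamma_iE_i,$$

except that $\mathsf G_l=0$ for branching sets.

For a nonbranching set, the first-order contribution to $\rho$ is $\epsilon_ly_l\chi_{A_l}$. Its first-order contribution to $u_i-v_i$ therefore vanishes unless $i=i_l$. A branching set contributes at first order only for $i\in A_l$. Thus $u_i-v_i=O(\sum_{l:\,i\in P_l}|\epsilon_l|+\epsilon^2)$, and Eq. (2) gives the bound (8) for any fixed choice of $y$.

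**Lemma.** *For every integer $L\ge m$ and every $T>0$, there are functions $y_l$ of duration at most $T$ and a number $b\ne0$ such that Eq. (B1) carries $1$ to*

$$1+b\,\epsilon_1\cdots\epsilon_m\chi_S+O(\epsilon^{L+1}).$$

*Proof.* Replace $\rho$ by its Taylor polynomial of degree $L$ in $\epsilon_1,\dots,\epsilon_m$. We obtain a finite-dimensional control system with state $(y,\rho)$, controls $\dot y_l$, and initial point $o=(0,1)$.

Write $(e,\mathsf O)$ for the vector field $(y,\rho)\mapsto(e,\mathsf O(y)\rho)$, where $e$ is a constant vector. The drift and control fields are

$$\xi_0=\Big(0,\mathsf L+\sum_l\epsilon_ly_l\mathsf G_l\Big),\qquad\xi_l=(e_l,\epsilon_l\mathsf X_l),$$

where $e_l$ is a unit coordinate vector. The Lie bracket is

$$[(e,\mathsf O),(e',\mathsf O')]=(0,\ \partial_e\mathsf O'-\partial_{e'}\mathsf O+[\mathsf O',\mathsf O]).$$

*Step 1: a bracket that generates $\chi_S$.* Put $\xi_l'=[\xi_l,\xi_0]$ and $\mathsf M_l=\mathsf G_l+[\mathsf L,\mathsf X_l]$. Define $\omega_2=[\xi_1,\xi_2']$. For $l\ge3$, define $\omega_l=[\xi_l,\omega_{l-1}]$ if $A_l$ is branching, and $\omega_l=[\xi_l',\omega_{l-1}]$ otherwise.

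No field depends on $y_l$ when $A_l$ is branching. At $y=0$ we therefore have $\omega_l=(0,\epsilon_1\cdots\epsilon_l\mathsf Z_l)$, where

$$\mathsf Z_2=[\mathsf G_1,\mathsf X_2]+[\mathsf M_2,\mathsf X_1],\qquad\mathsf Z_l=\begin{cases}[\mathsf Z_{l-1},\mathsf X_l]&\text{if }A_l\text{ is branching},\\ [\mathsf Z_{l-1},\mathsf M_l]&\text{otherwise}.\end{cases}$$

Introduce the operators $a_i^+=s_iE_i$, $a_i^-=E_is_i$, and $a_i^0=[a_i^+,a_i^-]$. Operators on different subsystems commute, and

$$s_i=a_i^++a_i^-,\qquad[a_i^0,a_i^\pm]=\pm2a_i^\pm,\qquad[\mathsf L,a_i^\pm]=\mp\gamma_ia_i^\pm.$$

The operators $\mathsf X_l,\mathsf G_l,\mathsf M_l$ are linear combinations of words $\prod_{i\in A_l}a_i^\pm$. Given $j\in A_l$, we record two coefficients: that of the word with no minus sign, and that of the word whose only minus sign is at $j$. The last two rows below are for nonbranching sets.

| Operator | $j=i_l$ | $j\ne i_l$ |
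|---|---|---|
| $\mathsf X_l$ | $(1,0)$ | $(1,1)$ |
| $\mathsf G_l$ | $(\gamma_{A_l},\gamma_{A_l\setminus j})$ | $(\gamma_{A_l},\gamma_{A_l\setminus j})$ |
| $\mathsf M_l$ | $(0,\gamma_{A_l\setminus j})$ | $(0,\gamma_j)$ |

In each commutator defining $\mathsf Z_l$, the two operators share only $j_l$. By induction, the words of $\mathsf Z_l$ have $a^\pm$ on subsystems that occur an odd number of times in $A_1,\dots,A_l$. They have $a^0$ on those that occur a positive even number of times.

Let $z_l$ be the coefficient of the word of $\mathsf Z_l$ with no minus sign. Since $i_2=j_2$, the table gives

$$z_2=-\gamma_{A_1\setminus j_2}-\gamma_{A_2\setminus j_2}.$$

A branching step multiplies this coefficient by $2$. A nonbranching step multiplies it by $\gamma_{j_l}$ or $\gamma_{A_l\setminus j_l}$. Nonbranching sets with $l\ge2$ are not singletons, so $z_m\ne0$.

We have $\mathsf Z_m1=\pm z_m\chi_S$. The function $\mathsf Z_m\chi_S$ is constant, and it vanishes because $\mathsf L,\mathsf G_l,\mathsf X_l$ all map into functions of mean zero. The integral curve of $\omega_m$ through $o$ is therefore

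$$\{(0,\ 1+b\,\epsilon_1\cdots\epsilon_m\chi_S):b\in\mathbb R\}. \tag{B2}$$

*Step 2: returning to $o$.* We show that any control starting at $o$ can be continued so as to end at $o$, with its duration multiplied by at most $2^{1+L2^N}$. First append the control $-\dot y$, which restores $y=0$.

Suppose the control constructed so far has duration $T'$ and ends with $y=0$. Let $\sum_B\phi_B\chi_B$ be the lowest nonzero homogeneous part of the final $\rho-1$, of degree $r$. Normalization gives $\phi_\emptyset=0$. Choose $B_0$ with $\phi_{B_0}\ne0$, choose $g\in\{\pm1\}^N$ with $\chi_{B_0}(g)=-1$, and put $\alpha=e^{-\gamma_{B_0}T'/r}$.

The control $\alpha\chi_{A_l}(g)\dot y_l$ corresponds to the substitutions $\epsilon_l\to\alpha\epsilon_l$ and $s_i\to g_is_i$. Its propagator is $e^{T'\mathsf L}$ plus terms of positive degree. Appending it therefore replaces each $\phi_B$ by

$$\big(e^{-\gamma_BT'}+\alpha^r\chi_B(g)\big)\phi_B.$$

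This removes $\phi_{B_0}$ and creates no new term of degree at most $r$. After at most $L2^N$ such doublings, the state is $o$.

*Step 3: reaching the curve.* We use two standard results for a family of complete analytic vector fields.

- The orbit $\mathcal O$ of a point, under forward and backward flows, is an immersed manifold whose tangent spaces are spanned by the Lie algebra of the family. Integral curves of this Lie algebra starting in $\mathcal O$ are curves in $\mathcal O$ [17].
- For each $T''>0$, the set reachable by forward flows in time at most $T''$ has nonempty interior in $\mathcal O$ [18].

They apply to the fields $\xi_0+\sum_l\dot y_l\xi_l$ with constant $\dot y_l$, which are complete because Eq. (B1) is linear in $\rho$.

Take a point in this interior. Its continuation from Step 2 acts as a diffeomorphism of $\mathcal O$ and sends that point to $o$. For small $T''$, a whole neighborhood of $o$ in $\mathcal O$ is therefore reachable in time at most $T$. This neighborhood contains a point of the curve (B2) with $b\ne0$. ∎

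**Removal of the remainder.** Every $B$ with $|B|\ge2$ has a tree cluster of length at most $2N$. To construct it, take a minimal subtree of the connected graph that contains $B$, and list its edges so that every initial segment is connected. Consider each vertex $j$ that has even degree and lies in $B$, or odd degree and lies outside $B$. Such a vertex is not a leaf, so we can insert $\{j\}$ just after its second edge.

For each nonempty $B$ we now have a protocol of fixed short duration, continuous in a small real parameter $x_B$, that carries $1$ to $1+x_B\chi_B+o(|x_B|)$ with couplings $O(|x_B|^{1/(2N)})$. For $B\in\mathcal A$, one constant coupling suffices. Otherwise we apply the Lemma with equal $|\epsilon_l|$ and a suitable sign of $\epsilon_1$.

Concatenating these protocols gives a continuous map

$$x\longmapsto1+\sum_B\mu_Bx_B\chi_B+o(|x|),$$

where the constants $\mu_B>0$ account for relaxation. By Brouwer's fixed point theorem, every density within a small distance $\eta$ of $1$ is reached exactly with $|x|=O(\eta)$. The cost is $O(\eta^{1/N})$.

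Finally, apply the Lemma to the given cluster with $L=\max\{m,4N\}$, and rescale $y_1$ so that $b=1$. The resulting propagator $\mathsf P$ preserves the mean and has a bounded inverse. Hence $\mathsf P^{-1}\rho^{\rm f}$ is a density equal to $1+O(\epsilon^{4N})$.

We first prepare this density at cost $O(\epsilon^4)$ and then apply $\mathsf P$. The final state is exactly $\rho^{\rm f}$. The first-order terms are unchanged, so Eq. (8) still holds. The total duration can be chosen below $\tau_0$, and the remaining time is spent idle at the start. ∎

## Appendix C: Minimum entropy production for Ising control

We prove Theorem 3, using the elementary inequalities

$$\tanh^2x\le x\tanh x,\qquad|x-\tanh x|\le x\tanh x,\qquad|(x\tanh x)'|\le2|\tanh x|. \tag{C1}$$

Let $H$ be affine and independent of $s_i$. Then $s_iH$ has no mode with $|B|\ge3$, so for such $B$,

$$|\mathbb E[\chi_Bs_i\tanh H]|\le\mathbb E[H\tanh H]. \tag{C2}$$

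In particular, $\kappa\ge1$.

For any $B\ni i$, take $H=h+K\sum_{j\in B\setminus i}s_j$. The coefficient of $\chi_B$ in $s_i\tanh H$ is

$$K^{|B|-1}\tanh^{(|B|-1)}(h)+O(K^{|B|}), \tag{C3}$$

which is nonzero for suitable $h$ and small $K$. Thus $\kappa<\infty$.

**Lower bound.** Put $t_0=\max\{0,\tau-2\ln(1/\delta)\}$, $I=[t_0,\tau]$, and $\zeta=\sqrt{\delta\ln(1/\delta)}$. Equation (3) and $\Sigma_{\rm tot}=O(\delta)$ give $\rho-1=O(\zeta)$ and $\Theta_i=O(\zeta)$ on $I$.

Let $Q$ now retain the modes with $|B|\ge3$, and define

$$\Delta_i=s_iH_i-\Theta_i,\qquad e_i=\mathbb E[\Delta_i\tanh\Delta_i],\qquad e=\sum_ie_i,$$

$$q=\sum_{|B|\ge3}|\theta_B|,\qquad r=\zeta+\sqrt e .$$

The addition formula gives

$$F_i=\tanh\Delta_i\,\frac{1-\tanh^2\Theta_i}{1+\tanh\Theta_i\tanh\Delta_i}.$$

Consequently,

$$\dot\Sigma_i=\gamma_i\mathbb E[\rho F_i\Delta_i]=\gamma_ie_i(1+O(\zeta)),$$

so $\int_Ie=O(\delta)$ and $\int_Ir=o(1)$. Since $\Delta_i\tanh\Delta_i\le2^Ne$ pointwise, Eq. (C1) also gives $|\Delta_i|=O(\sqrt e+e)$ and

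$$\frac{F_i}{1+\tanh\Theta_i}=\tanh\Delta_i-\Theta_i\Delta_i+O(\zeta e+\zeta^3).$$

Both $\Delta_i':=\Delta_i+Q\Theta_i$ and $(1-Q)\Theta_i$ equal $s_i$ times an affine function. Their product has degree at most two, and hence $Q(\Theta_i\Delta_i)=O(qr+\zeta e)$. The mean value theorem and Eq. (C1) give

$$\tanh\Delta_i=\tanh\Delta_i'-Q\Theta_i+O(qr),\qquad\mathbb E[\Delta_i'\tanh\Delta_i']=e_i+O(qr).$$

For $|B|\ge3$, Eq. (12) therefore becomes

$$\dot\theta_B=-\gamma_B\theta_B+\sum_{i\in B}\gamma_i\mathbb E[\chi_B\tanh\Delta_i']+O(qr+\zeta e+\zeta^3). \tag{C4}$$

By Eq. (C2) and $\gamma_B\ge3$, we have $\dot q\le(-3+O(r))q+O(e+\zeta^3)$ almost everywhere. Gronwall's inequality yields

$$q(t)=O\big(q(t_0)e^{-3(t-t_0)}+\delta\big).$$

Either $q(t_0)=0$ or $e^{-3(\tau-t_0)}=\delta^6$. In both cases $e^{-3(\tau-t)}q(t)=O(\delta)$ on $I$.

Now integrate Eq. (C4) for $B=S$, bounding the source term by Eq. (10). We obtain

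$$\operatorname{artanh}\delta=\theta_S(\tau)\le\frac1\kappa\sum_{i\in S}\gamma_i\int_Ie_i\,dt+O\Big(\delta^6+\delta\int_Ir\,dt+\zeta\delta+\zeta^3\Big).$$

The right side is at most $\Sigma_S/\kappa+o(\delta)$, which proves (a).

**Protocols.** Let player $i$ apply a fixed field $H$ for a time $t=O(\eta)$ while the others are idle, starting from $\rho=1+O(\eta)$. The density changes by $\gamma_it\,s_i\tanh H+O(\eta^2)$. Player $i$ pays $\gamma_it\,\mathbb E[H\tanh H]+O(\eta^2)$, and the others pay $O(\eta^2)$.

Fix $B\ni i$ and a sign. Divide the time equally among the affine fields $g_iH(g_1s_1,\dots,g_Ns_N)$, where $g\in\{\pm1\}^N$ ranges over the vectors for which $\chi_B(g)$ has that sign. This cancels every first-order mode except $\chi_B$, whose sign we can choose.

By Eq. (C3), we can thus add $x\chi_B+O(x^2)$ for any nonempty $B$, with time and cost $O(|x|)$. As in Appendix B, Brouwer's theorem shows that every density $1+O(\delta^2)$ can be reached exactly, with time and cost $O(\delta^2)$.

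Choose $H$ whose ratio in Eq. (10) is $\kappa'$, and let each $i\in S$ use a relabeled copy of it to add $\pi_i\delta\chi_S$. The resulting propagator $\mathsf P$ satisfies $\mathsf P1=\rho^{\rm f}+O(\delta^2)$. Preparing $\mathsf P^{-1}\rho^{\rm f}$ first makes the protocol exact, with duration $O(\delta)$ and

$$\Sigma_i=\kappa'\pi_i\delta+O(\delta^2).$$

The remaining time is spent idle at the start. Letting $\kappa'$ approach $\kappa$ sufficiently slowly as $\delta\to0$ proves (b). ∎
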